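# The Joint Tails of Pareto GANs: An Exact Formula for Their Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pareto GAN passes heavy-tailed noise through a neural network and raises each output to a power. This lets it match the tail index of every marginal. We determine which *joint* tails it can match, in the large deviation sense. For noise with a power-law density and any network within bounded distance of a piecewise linear map, we prove that the joint tail exponent exists and is superadditive along comonotone directions. This is the only obstruction. For every target exponent we give an exact formula for the best multiplicative error in log-probability, taken over all network sizes, noise dimensions, noise tail indexes and output powers. For the bivariate Gaussian copula with correlation $0.9$ this factor exceeds $1.62$, and it diverges as the correlation tends to one. With two outputs the same formula governs all maps within bounded distance of a homogeneous Lipschitz map, which include neural ODEs with ReLU vector fields. Finally, one linear layer placed after the powers removes the obstruction for continuous target exponents.

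## 1 INTRODUCTION

Rare events in finance, hydrology and network traffic usually involve several variables, and these are seldom extreme to the same degree. A risk model may be asked how often one river has a thousand-year flood while its neighbor has a ten-year flood. The marginal tail indexes do not answer this question.

Huster et al. (2021) introduced the Pareto GAN to obtain correct marginal tails. It feeds generalized Pareto noise to a piecewise linear network and applies a separate power to each output. They noted that the class of distributions a GAN can represent was not understood, and their multivariate experiments suggested that the new generator is very flexible.

Can a large enough Pareto GAN reproduce any joint tail? We show that it cannot, and we compute by how much it fails.

We describe a joint tail by its *exponent* $I$. Informally, for $a_1,\dots,a_d>0$,
$$P(X_1\approx e^{ta_1},\dots,X_d\approx e^{ta_d})=e^{-tI(a)+o(t)} .$$
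A generator is *$K$-accurate* if it gets this exponent right within a factor $K$. An event of probability $p\to0$ then receives a probability between $p^{K+o(1)}$ and $p^{1/K+o(1)}$.

Our results assume noise with a power-law density (Definition 1). The first three concern networks within bounded distance of a piecewise linear map (Definition 2).

- **Structure (Theorem 1).** Every Pareto generator has a piecewise linear exponent. It satisfies $I(a+b)\ge I(a)+I(b)$ whenever $a$ and $b$, after division by the output powers, have the same signs and the same order of magnitudes.
- **Exact error (Theorem 2).** Suppose a target violates this inequality, in its many-term form, by a factor $\kappa$ at worst. Then the best accuracy is exactly $\sqrt\kappa$, when the network, the noise and a common factor in the powers are free.
- **Joint exceedances (Theorem 3).** For noise of tail index one, which Huster et al. use for multivariate data, we list all attainable decay rates of joint exceedance probabilities.
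- **Continuous depth (Theorem 4).** With two outputs, the error $\sqrt\kappa$ persists for all maps within bounded distance of a homogeneous Lipschitz map.

These statements concern representation, so the lower bounds hold for every loss function and every amount of data. Section 5 evaluates them for two standard copulas and gives a small change of architecture that avoids them.

## 2 PRELIMINARIES

We write $u\asymp v$ if $u/v$ lies between two positive constants, $\beta\circ a$ for the coordinatewise product, and $\|\cdot\|$ for the maximum norm. *Homogeneous* means positively homogeneous of degree one. A *PWL* map is continuous and piecewise linear with finitely many pieces.

### 2.1 Pareto generators

**Definition 1.** *Pareto-type noise* is a vector $Z\in\mathbb R^n$ made of independent blocks $Z^{(b)}\in\mathbb R^{n_b}$, $b=1,\dots,B$. Block $b$ has a density that is $\asymp(1+\|z\|)^{-n_b-\alpha_b}$ on a union of closed orthants and zero elsewhere, where $\alpha_b>0$.

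Examples are independent Student-$t$ variables, multivariate Student-$t$ vectors, and independent generalized Pareto (GPD) variables with tail index $\xi>0$. For the last, $P(Z_j>z)=(1+\xi z)^{-1/\xi}$ and $\alpha=1/\xi$.

**Definition 2.** A *network* is a measurable map $f:\mathbb R^n\to\mathbb R^d$ such that $f-f_0$ is bounded for some homogeneous PWL map $f_0$. A *Pareto generator* with powers $\beta\in(0,\infty)^d$ is
$$X=\operatorname{pow}(f(Z),\beta),\qquad \operatorname{pow}(x,\beta)_i=\operatorname{sign}(x_i)|x_i|^{\beta_i},$$
where $f$ is a network and $Z$ is Pareto-type noise.

**Remark 1.** Since PWL maps are Lipschitz, networks are closed under composition, addition and concatenation. They include affine maps, ReLU, max pooling, GELU, SiLU and softplus. They also include all bounded maps, such as tanh and layer normalization. Every PWL map is a ReLU network (Arora et al., 2018, Theorem 2.1). Multiplication of an unbounded signal by another signal is in general not covered.

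### 2.2 Joint tail exponents

Let $L(x)=\operatorname{sign}(x)\log(1+|x|)$, applied coordinatewise.

**Definition 3.** An *exponent* is a lower semicontinuous homogeneous function $I:\mathbb R^d\to[0,\infty]$ that vanishes exactly at $0$. For $K\ge1$, a random vector $X$ is *$K$-accurate* for $I$ if, for all open sets $O$ and closed sets $A$,
$$\liminf_{t\to\infty}\tfrac1t\log P\big(L(X)/t\in O\big)\ge-K\inf_O I,\qquad \limsup_{t\to\infty}\tfrac1t\log P\big(L(X)/t\in A\big)\le-\tfrac1K\inf_A I .$$
If this holds with $K=1$, then $X$ *has exponent* $I$, and we write $I=I_X$.

Having an exponent is the tail large deviation principle of de Valk (2016). For unit Pareto marginals, $I$ is the gauge function of geometric extreme value theory (Nolde and Wadsworth, 2022).

If $X$ has an exponent, then for nonzero $a\in\mathbb R^d_+$ its *exceedance exponent* is
$$\lambda_X(a)=-\lim_{t\to\infty}\tfrac1t\log P(X_i>e^{ta_i}\text{ whenever }a_i>0)=\inf\{I_X(b):b_i\ge a_i\text{ whenever }a_i>0\}.\tag{1}$$
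The limit exists because, by homogeneity, strict and weak inequalities give the same infimum.

### 2.3 Comonotone directions

A *chain* is a sequence $s_1,\dots,s_k$ of nonzero vectors in $\{-1,0,1\}^d$, each obtained from the previous one by making some zero entries nonzero. We allow $k=0$. The vectors of a chain are linearly independent, and we call the cone they span a *chain cone*.

Chain cones cover $\mathbb R^d$, and any two meet in a common face. The maximal ones are obtained by fixing the signs of the $a_i$ and the order of the $|a_i|$. In the plane they are the eight sectors cut out by the axes and the diagonals.

**Definition 4.** Vectors are *$\beta$-comonotone* if they all lie in $\beta\circ\Gamma$ for a single chain cone $\Gamma$. A function $I$ is *$\beta$-superadditive* if $I(a+b)\ge I(a)+I(b)$ for all $\beta$-comonotone $a,b$. We drop the prefix when $\beta=(1,\dots,1)$.

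**Definition 5.** The *cascade* with chain $s_1,\dots,s_k$ and costs $c_1,\dots,c_k>0$ is the exponent
$$J\Big(\sum_l\tau_ls_l\Big)=\sum_lc_l\tau_l\quad(\tau_l\ge0),\qquad J=\infty\ \text{ off the chain cone.}$$

## 3 RELATED WORK

Lipschitz networks cannot turn light-tailed noise into heavy-tailed output (Wiese et al., 2019; Jaini et al., 2020); Tam et al. (2026) give related gradient bounds. This has motivated heavy-tailed noise in GANs (Feder et al., 2020; Huster et al., 2021), normalizing flows (Laszkiewicz et al., 2022) and diffusion models (Pandey et al., 2024). Another approach keeps light-tailed noise and transforms the output (Hickling and Prangle, 2024; Pachebat, 2026). Our lower bounds do not apply to that approach.

The closest work studies the angular measure, which describes extremes at one common scale. Lafon et al. (2023) show that a ReLU generator that keeps the tail index of its i.i.d. noise has an angular measure with at most $n$ atoms. Girard et al. (2024) overcome this by increasing $n$. Gupta and Deo (2026) show that the limiting tail measure decides the validity of a generator when all thresholds grow proportionally. We treat all growth rates of the thresholds at once, and the obstruction we find does not shrink as $n$ grows.

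Joint tails beyond the angular measure go back to Ledford and Tawn (1996), and unequal growth rates to Wadsworth and Tawn (2013). Das et al. (2019) treat linear maps of regularly varying vectors at a common scale, including events that need several large inputs.

Two ideas in our proofs are borrowed. Splitting an integral according to the order of its variables is the power counting of Weinberg (1960) and Hepp (1966); similar chains describe tropical linear spaces (Ardila and Klivans, 2006). The link between comonotonicity and Choquet integrals is due to Schmeidler (1986), and Song and Yan (2009) study envelopes of such integrals. To our knowledge, neither the classification of generator exponents nor the error formula has appeared before.

## 4 THE JOINT TAILS OF PARETO GENERATORS

We state the results and explain the ideas here. Complete proofs are in the appendix.

### 4.1 Every generator is a minimum of cascades

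**Theorem 1.** *Every Pareto generator $X$ with powers $\beta$ has an exponent, and $a\mapsto I_X(\beta\circ a)$ is the minimum of finitely many cascades. In particular, $I_X$ is $\beta$-superadditive. If the noise is i.i.d. GPD with $\xi=1$, the costs are integers.*

The main difficulty is cancellation, since a network can subtract two large inputs and return a small difference. We cut the noise space into simplicial cones on which no input or output changes sign. In the coordinates of such a cone nothing cancels, so on the logarithmic scale every sum becomes a maximum. The cost of an event then accumulates scale by scale, and the charge at each scale depends only on which coordinates are still large.

Geometrically, the limit set $\{I_X\le1\}$ is a finite union of simplices whose vertices lie on the $3^d-1$ rays through the points $\beta\circ s$, $s\in\{-1,0,1\}^d\setminus\{0\}$. Width and depth add simplices, but they do not add rays.

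**Remark 2.** The theorem constrains the copula, so marginal transformations offer no escape. Let $F=f(Z)$ have coordinates that are unbounded above. By (1), $-\log P(F_i>x)\sim c_i\log x$ for some $c_i>0$. This constant is finite because $f_{0,i}>0$ on an open subcone of the support.

Let $X_i=1/P(F_i\ge x)\big|_{x=F_i}$ be the transformation to the unit Pareto scale. For every $\eta>0$ we have $|L(X_i)-c_iL(F_i^+)|\le\eta L(F_i^+)+O_\eta(1)$. This error exceeds $\delta t$ with superexponentially small probability for each $\delta>0$. So $X$ has the same exponent as the Pareto generator $\operatorname{pow}(F^+,c)$.

### 4.2 The exact approximation error

For an exponent $I$, define
$$\kappa_\beta(I)=\sup\frac{I(a^1)+\dots+I(a^m)}{I(a^1+\dots+a^m)}\in[1,\infty].$$
The supremum is over finite $\beta$-comonotone families for which the denominator is positive and finite. It is taken to be $1$ if there are none. Thus $\kappa_\beta(I)=1$ exactly when $I$ is $\beta$-superadditive.

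**Theorem 2.** *Let $I$ be any exponent on $\mathbb R^d$ and let $\beta\in(0,\infty)^d$. Then*
$$\inf\{K:\text{some Pareto generator with powers proportional to }\beta\text{ is }K\text{-accurate for }I\}=\sqrt{\kappa_\beta(I)},$$
*where $\inf\emptyset=\infty$. The infimum is unchanged if only ReLU networks and i.i.d. GPD noise are allowed, with $\xi$ free. Over all Pareto generators, the infimum is $\inf_\beta\sqrt{\kappa_\beta(I)}$.*

In particular, generators with powers proportional to $\beta$ approximate $I$ arbitrarily well if and only if $I$ is $\beta$-superadditive.

The lower bound follows from Theorem 1. For the upper bound we build a network that approximates any given minimum of cascades. Costs that increase along a chain come from minima of noise variables. Costs that decrease come from coincidences, in which two large noise variables nearly agree. To combine cascades we cannot toss a coin, because a bounded input cannot switch off an unbounded signal in a Lipschitz network. We let the candidate outputs clip one another instead.

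### 4.3 Noise of tail index one

The construction for Theorem 2 takes $\xi$ large. For exceedance probabilities, $\xi=1$ suffices and the description is exact.

**Theorem 3.** *Fix $\beta$. A function $\lambda$ is the exceedance exponent of a Pareto generator with powers $\beta$ and i.i.d. GPD noise with $\xi=1$ if and only if*
$$\lambda(\beta\circ a)=\min_{p\in\mathcal P}\int_0^\infty\max\{p_i:a_i>h\}\,dh\qquad(a\in\mathbb R_+^d\setminus\{0\})\tag{2}$$
*for a finite nonempty set $\mathcal P\subset\{1,2,\dots,\infty\}^d$, where $\max\emptyset=0$. For any other Pareto-type noise, (2) holds with a finite set $\mathcal P\subset(0,\infty]^d$.*

Each integral in (2) is a Choquet integral, and it is additive on chain cones in $\mathbb R^d_+$. So $\lambda$ is also $\beta$-superadditive. For integer $p$, the integral is the exceedance exponent of the nested minima $X_i=\min(Z_1,\dots,Z_{p_i})$. At this level of accuracy, every Pareto GAN behaves like a finite mixture of nested minima.

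### 4.4 Generators of continuous depth

Consider an ODE $\dot z=v(z,\tau)$, $0\le\tau\le1$, where $v$ is a Lipschitz network in the sense of Definition 2. Its flow is in general not PWL. By Grönwall's inequality, it stays within bounded distance of the flow of $v_0(\cdot,0)$, which is homogeneous and Lipschitz.

**Theorem 4.** *Let $Z$ be Pareto-type noise, and let $f:\mathbb R^n\to\mathbb R^2$ be measurable and within bounded distance of a homogeneous Lipschitz map. If $\operatorname{pow}(f(Z),\beta)$ is $K$-accurate for an exponent $I$, then $K\ge\sqrt{\kappa_\beta(I)}$.*

The theorem does not assume that the generator has an exponent. Together with Theorem 2, it shows that for two outputs such flows are exactly as accurate as ReLU networks. In higher dimensions it applies to each pair of outputs.

## 5 EXAMPLES AND A REMEDY

### 5.1 The Gaussian copula

Let $(N_1,N_2)$ be standard normal with correlation $\rho\in(0,1)$, and let $X_i=1/(1-\Phi(N_i))$. The marginals are unit Pareto. The exponent is
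$$I_\rho(a)=\frac{a_1+a_2-2\rho\sqrt{a_1a_2}}{1-\rho^2}\quad\text{on }\mathbb R^2_+,$$
and it is infinite elsewhere (see Nolde and Wadsworth, 2022).

**Corollary 1.** *Put $\omega=\sqrt{2-2\rho}$. The best accuracy for $I_\rho$ over all Pareto generators, and also over all generators in Theorem 4, is*
$$K^*(\rho)=\sqrt{\frac{2(1+\omega)}{\omega(2+\omega)}}>1 .$$

| $\rho$ | 0.5 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|
| $K^*(\rho)$ | 1.155 | 1.626 | 2.746 | $\to\infty$ |

At $\rho=0.9$, every Pareto generator therefore assigns some family of events of probability $p\to0$ a probability below $p^{1.62}$ or above $p^{0.62}$.

Joint exceedances alone already show a failure. The Gaussian copula has $\lambda(1,0)=\lambda(1,\rho^2)=1$ and $\lambda(1,1)=2/(1+\rho)$. Superadditivity would require $\lambda(1,\rho^2)\ge1+\rho^2(1-\rho)/(1+\rho)$. For every $\beta$, this inequality or its mirror image is among those imposed by Theorem 3.

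### 5.2 High dimensions

The inverted logistic distribution with parameter $q>1$ is given by $P(X_i>x_i\text{ for all }i)=\exp(-\|\log x\|_q)$ for $x\in[1,\infty)^d$. Its exceedance exponent is $\|a\|_q$.

**Corollary 2.** *If a Pareto generator $X$ satisfies $\|a\|_q/K\le\lambda_X(a)\le K\|a\|_q$ on $\mathbb R^d_+\setminus\{0\}$, then*
$$K^2\ge(1-2^{-1/q})(\log_2d)^{1-1/q}.$$

So the error is unbounded in $d$, even for a fixed strength of dependence.

### 5.3 A linear layer after the powers

The obstruction arises because the powers come last.

**Proposition 1.** *Let $I$ be an exponent that is finite and continuous on $\mathbb R^d$, or finite and continuous on $\mathbb R^d_+$ and infinite elsewhere. For every $K>1$, some generator $X=A\operatorname{pow}(g(Z),\theta)$ is $K$-accurate for $I$. Here $g$ is a ReLU network, $\theta$ is a vector of positive powers, $A$ is a matrix, and $Z$ is i.i.d. GPD noise with a suitable $\xi$.*

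## 6 CONCLUSIONS

Power-law noise and output powers give a network control of every marginal tail index, but they leave a rigid prior on the joint tail. That prior is comonotone superadditivity, and its price is exactly $\sqrt{\kappa_\beta}$.

Our results are asymptotic and logarithmic, and they do not show that training finds the best generator. For a fixed $\xi$ the lower bound of Theorem 2 holds, but we have not determined the exact error. For continuous flows we have determined it only with two outputs.

## A STANDARD FACTS

An exponent is at least a positive multiple of $\|a\|$, so its sublevel sets are compact. We use three standard facts (Dembo and Zeitouni, 1998, Sections 4.1 and 4.2).

**(F1)** If $X$ has an exponent, then $I_X(a)$ is the limit, as $\delta\to0$, of the decay rate of $P(\|L(X)/t-a\|<\delta)$. Hence $X$ is $K$-accurate for $I$ if and only if $I/K\le I_X\le KI$.

**(F2)** A bounded change in $L(X)$ does not affect $K$-accuracy. Since $L$ is 1-Lipschitz, we may replace $f$ by $f_0$. Since $L(\operatorname{pow}(x,\beta))-\beta\circ L(x)$ is bounded, $\operatorname{pow}(F,\beta)$ is $K$-accurate for $I$ if and only if $F$ is $K$-accurate for $I(\beta\circ\cdot)$.

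**(F3)** If a family satisfies the large deviation bounds with a rate $H$ having compact sublevel sets, its image under a continuous map $\Psi$ satisfies them with rate $a\mapsto\min\{H(w):\Psi(w)=a\}$.

We also use one fact about the chain cones.

**(F4)** If comonotone vectors have their sum in a chain cone $\Gamma$, then each of them lies in $\Gamma$. Indeed, if they lie in $\Gamma'$, their sum lies in $\Gamma\cap\Gamma'$, which is a face of $\Gamma'$.

## B PROOFS

### B.1 Proof of Theorem 1

By (F2) we may assume that $\beta=(1,\dots,1)$ and that $f$ is homogeneous and PWL.

**Removing cancellation.** Cut $\mathbb R^n$ by the coordinate hyperplanes, by the hyperplanes on which two linear pieces of some $f_i$ agree, and by those on which a piece vanishes. Triangulate the resulting pointed cones. Up to a null set, this partitions the support of $Z$ into finitely many simplicial cones. On each of them $f$ is linear, and no $z_j$ and no $f_i$ changes sign.

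Fix one such cone $\Delta$, with generators $v_1,\dots,v_n$. Write $z=\sum_ky_kv_k$ with $y_k\ge0$, and put $w_k=\log(1+y_k)$. Let $\epsilon_i$ be the sign of $f_i$ on $\Delta$, and set
$$A_b=\{k:v_k\text{ has a nonzero entry in block }b\},\qquad D_i=\{k:f_i(v_k)\ne0\}.$$
The terms of $z_j=\sum_ky_kv_{kj}$ have a common sign, as do those of $f_i(z)=\sum_ky_kf_i(v_k)$. With $\max\emptyset=0$, it follows that
$$\log(1+\|z^{(b)}\|)=\max_{k\in A_b}w_k+O(1),\qquad L(f_i(z))=\Psi_i(w)+O(1),\qquad\Psi_i(w):=\epsilon_i\max_{k\in D_i}w_k .$$

**The rate on one cone.** The Jacobian of $w\mapsto z$ is a constant times $e^{\sum_kw_k}$. On the event $Z\in\Delta$, the vector $w$ therefore has density $\asymp e^{-H(w)}$ on $\mathbb R^n_+$, where
$$H(w)=\sum_b(n_b+\alpha_b)\max_{k\in A_b}w_k-\sum_kw_k=\int_0^\infty c(\{k:w_k>h\})\,dh,$$
$$c(U)=\sum_{b:\,A_b\cap U\ne\emptyset}(n_b+\alpha_b)-|U| .$$
The vectors $v_k$, $k\in U$, are linearly independent and are supported on the blocks appearing in the last sum. So $|U|$ is at most the total dimension of those blocks, and $c(U)\ge\min_b\alpha_b>0$ for $U\neq\emptyset$.

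Thus $H$ is continuous and homogeneous, and $H(w)\ge\|w\|\min_b\alpha_b$. The density of $w/t$ is $\asymp t^ne^{-tH}$, so Laplace's method gives the large deviation bounds with rate $H$. Apply (F2) and (F3), and sum over the finitely many cones. This shows that $f(Z)$ has the exponent
$$I_X(a)=\min_\Delta\ \min\{H(w):w\in\mathbb R^n_+,\ \Psi(w)=a\}.$$

**Reduction to cascades.** Split $\mathbb R^n_+$ according to the order of the coordinates. On one piece, $w=\sum_m\tau_m\mathbf 1_{U_m}$ with $\tau_m\ge0$ and fixed nonempty sets $U_1\subset\dots\subset U_n$. There
$$H(w)=\sum_m\tau_mc(U_m),\qquad\Psi(w)=\sum_m\tau_m\Psi(\mathbf 1_{U_m}).$$
The vectors $\Psi(\mathbf 1_{U_m})$ form a chain once zeros and repetitions are deleted. To minimize $H$ for given $\Psi(w)$, put no weight on the zeros, and within each group of repetitions use only the index of least cost. The minimum over this piece is therefore a cascade, with costs among the numbers $c(U)$. These are integers if $n_b=\alpha_b=1$ for all $b$.

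Finally, by (F4) every cascade is superadditive. A minimum of superadditive functions is superadditive. ∎

### B.2 Two constructions

**Lemma 1 (minima).** *Let $F^1,\dots,F^R$ be outputs of ReLU networks with independent Pareto-type noises. Some ReLU network of the combined noise has exponent $\min_rI_{F^r}$.*

*Proof.* Assume $R\ge2$. Let $\operatorname{clip}(x,g)$ truncate each coordinate of $x$ to $[-g,g]$. Define the PWL map
$$F=\sum_r\operatorname{clip}(F^r,g_r),\qquad g_r=\Big(\|F^r\|-\max_{r'\ne r}\|F^{r'}\|\Big)_+ .$$
At most one $g_r$ is nonzero.

Fix $r$. For large $c$, the event that $\|F^{r'}\|\le c$ for all $r'\neq r$ has positive probability and is independent of $F^r$. On this event $\|F-F^r\|\le2c$. Hence $I_F\le I_{F^r}$.

Conversely, $L(F)/t$ always equals $\operatorname{clip}(L(F^r)/t,h)$ for some $r$ and some $h\ge0$. For a closed set $A$, let
$$A^+=\{b:\operatorname{clip}(b,h)\in A\text{ for some }h\in[0,\|b\|]\}.$$
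This set is closed, and $P(L(F)/t\in A)\le\sum_rP(L(F^r)/t\in A^+)$. The vectors $\operatorname{clip}(b,h)$ and $b-\operatorname{clip}(b,h)$ are comonotone, so Theorem 1 gives $I_{F^r}(b)\ge I_{F^r}(\operatorname{clip}(b,h))$. Thus $\inf_{A^+}I_{F^r}\ge\inf_AI_{F^r}$, which proves $I_F\ge\min_rI_{F^r}$. ∎

**Lemma 2 (one cascade).** *Let $J$ be a cascade with integer costs. There is a constant $M$ such that, for every integer $N\ge1$, some ReLU network with i.i.d. GPD noise of tail index $\xi=N$ has an output $F$ with*
$$J\le I_F\le(1+M/N)J .$$

*Proof.* For the empty chain take $F=0$. Otherwise put $\alpha=1/N$ and
$$p_l=\min_{l'\ge l}c_{l'},\qquad m_l=c_l-p_l,\qquad p_0=m_0=c_0=0,\qquad M=k+\sum_lm_l .$$
Then $p_l$ is nondecreasing, $m_k=0$, and
$$p_l<p_{l+1}\ \Longrightarrow\ p_l=c_l.\tag{3}$$

Take independent noise variables $V_j$ for $j\le Np_k$, $W_l$ for $l\le k$, and $Q_{l,j}$ for $l<k$ and $j\le m_l$. Define
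$$T_l=\min_{j\le Np_l}V_j,\qquad G_l=\min_{j\le l}W_j,\qquad E=\max_{l,j}\big(|Q_{l,j}-G_l|-G_{l+1}\big)_+,$$
$$Y_l=\min\big(T_l,\max(G_l,E)\big),$$
with $E=0$ if there are no $Q$ variables. Then $Y_1\ge\dots\ge Y_k\ge Y_{k+1}:=0$.

Let $F=\sum_l(Y_l-Y_{l+1})s_l$. Each coordinate of $F$ is $0$ or some $\pm Y_l$, so $L(F)=\sum_l(L(Y_l)-L(Y_{l+1}))s_l$. It therefore suffices to show, for $y_1\ge\dots\ge y_k\ge y_{k+1}=0$, that
$$\tilde J(y)\le I_Y(y)\le(1+\alpha M)\tilde J(y),\qquad\tilde J(y):=\sum_lc_l(y_l-y_{l+1}).$$

*Upper bound on $I_Y$.* Put $x_l=e^{ty_l}$. Consider the event that, for all $l$,

- $V_j\in[x_l,2x_l]$ for $Np_{l-1}<j\le Np_l$;
- $W_l\in[x_l,2x_l]$;
- $Q_{l,j}\in[G_l,G_l+G_{l+1}]$ for $j\le m_l$.

On this event $T_l\ge x_l$, $G_l\in[x_l,2x_l]$ and $E=0$. So $Y_l\in[x_l,2x_l]$. The event has probability
$$\asymp\prod_{l\le k}x_l^{-(p_l-p_{l-1})-\alpha}\ \prod_{l<k}\big(x_{l+1}x_l^{-1-\alpha}\big)^{m_l}.$$
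Summation by parts gives $I_Y(y)\le\tilde J(y)+\alpha\sum_l(1+m_l)y_l$. Since $y_l\le y_1\le\tilde J(y)$, this is at most $(1+\alpha M)\tilde J(y)$.

*Lower bound on $I_Y$.* By Theorem 1, the vector $(T,G,E)$ has an exponent $I_0$. By (F3), it suffices to prove $I_0(\tau,g,\eta)\ge\tilde J(y)$ whenever
$$y_l=\min(\tau_l,g_l'),\qquad g'_l:=\max(g_l,\eta).$$
We may assume that $I_0(\tau,g,\eta)$ is finite. Then $\tau$ and $g$ are nonnegative and nonincreasing, $\eta\ge0$, and $\tau_l=\tau_{l+1}$ whenever $p_l=p_{l+1}$. Set $\tau_{k+1}=0$.

Suppose $L(T,G,E)/t$ is within $\delta$ of $(\tau,g,\eta)$. The condition on $T$ forces $\log(1+V_j)\ge t(\tau_l-\delta)$ for $Np_{l-1}<j\le Np_l$. This has probability at most a constant times
$$\exp\Big(-t\Big[\sum_lp_l(\tau_l-\tau_{l+1})-O(\delta)\Big]\Big).$$

The conditions on $G$ and $E$ force $|Q_{l,j}-G_l|\le2e^{t(g'_{l+1}+\delta)}$. The GPD density is at most a constant times $1/(1+z)$, so $P(|Q-x|\le w)\le Cw/(1+x)$ for all $x\ge0$ and $w>0$. Given the $W$ variables, each $Q_{l,j}$ therefore satisfies its constraint with probability at most a constant times
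$$\exp\big(-t[(g_l-g'_{l+1})_+-2\delta]\big).$$
Note that $(g_l-g'_{l+1})_+=g'_l-g'_{l+1}$.

Multiply these bounds, using independence, and let $\delta\to0$. With $\mu(h)=\#\{l:\tau_l>h\}$ and $\nu(h)=\#\{l:g_l'>h\}$, we obtain
$$I_0(\tau,g,\eta)\ge\sum_{l\le k}p_l(\tau_l-\tau_{l+1})+\sum_{l<k}m_l(g_l'-g_{l+1}')=\int_0^\infty\big(p_{\mu(h)}+m_{\nu(h)}\big)\,dh .$$
On the other hand, $\tilde J(y)=\int_0^\infty c_{\min(\mu(h),\nu(h))}\,dh$. We compare the integrands.

- If $\nu\le\mu$, then $p_\mu+m_\nu\ge p_\nu+m_\nu=c_\nu$.
- If $1\le\mu<\nu$, then $\tau_\mu>\tau_{\mu+1}$. Hence $p_\mu<p_{\mu+1}$, and (3) gives $p_\mu=c_\mu$.
- If $\mu=0$, the second integrand vanishes.

So $I_0(\tau,g,\eta)\ge\tilde J(y)$. ∎

### B.3 Proof of Theorem 2

By (F2) we may assume $\beta=(1,\dots,1)$. Write $\kappa=\kappa_\beta(I)$.

**Lower bound.** Let $X$ be $K$-accurate for $I$. By (F1) and Theorem 1, every comonotone family satisfies
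$$\sum_jI(a^j)\le K\sum_jI_X(a^j)\le KI_X\Big(\sum_ja^j\Big)\le K^2I\Big(\sum_ja^j\Big).$$
Hence $K^2\ge\kappa$.

**Upper bound.** Assume $\kappa<\infty$. Let $\bar I(a)$ be the supremum of $\sum_jI(a^j)$ over comonotone families with sum $a$. Then $\bar I$ is homogeneous and $I\le\bar I\le\kappa I$. By (F4), decompositions of two points of one chain cone can be concatenated. So $\bar I$ is superadditive, and hence concave, on each chain cone.

Fix $\varepsilon>0$. Let $\Gamma\neq\{0\}$ be a chain cone such that $\bar I(a)<\infty$ for some $a$ in its relative interior. For $b\in\Gamma$ and small $\theta>0$ we have $a-\theta b\in\Gamma$, so $\theta\bar I(b)\le\bar I(a)$. Thus $\bar I$ is finite on $\Gamma$. On the simplex $S=\operatorname{conv}(s_1,\dots,s_k)$ it is concave and bounded below by a positive constant.

A finite concave function that is bounded below on the relative interior of a simplex extends to a continuous concave function on the simplex (Rockafellar, 1970, Theorem 10.3). Let $\psi$ be this extension of $\bar I$. Taking limits along segments from the relative interior shows that $\psi\ge\bar I$ on $S$.

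The function $\psi$ is the infimum of its affine majorants. By compactness, finitely many of them have a minimum at most $(1+\varepsilon)\psi$ on $S$. Each extends to a linear function on $\Gamma$ that is positive at the $s_l$, and so defines a cascade that majorizes $\bar I$.

Every nonzero point lies in the relative interior of one chain cone. Collecting these cascades over all such $\Gamma$, and adding the one with the empty chain, gives
$$\bar I\le\min_rJ_r\le(1+\varepsilon)\bar I .$$

Choose $\Lambda$ so large that $\lceil\Lambda c\rceil\le(1+\varepsilon)\Lambda c$ for each of the finitely many costs $c$. Apply Lemma 2 to the cascades with costs $\lceil\Lambda c\rceil$, using one $N$ so large that $M/N\le\varepsilon$ for all of them. Combine the results by Lemma 1. This gives a ReLU network with i.i.d. GPD noise whose output $F$ satisfies
$$\Lambda I\le I_F\le(1+\varepsilon)^3\Lambda\kappa I .$$
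Raising all outputs to the power $\Lambda\sqrt\kappa$ divides the exponent by that number. The resulting generator is $(1+\varepsilon)^3\sqrt\kappa$-accurate. Let $\varepsilon\to0$. The last claim follows by taking the infimum over $\beta$. ∎

### B.4 Proof of Theorem 3

Assume $\beta=(1,\dots,1)$. For a cascade $J$, put $p_i=\min\{c_l:s_{l,i}=1\}$, with $\min\emptyset=\infty$. We claim that
$$\inf\{J(b):b_i\ge a_i\text{ whenever }a_i>0\}=\int_0^\infty\max\{p_i:a_i>h\}\,dh.\tag{4}$$

Let $b$ be feasible with $J(b)<\infty$. For $0<h<\|b\|$, the vector $(\operatorname{sign}(b_i)\mathbf 1\{|b_i|>h\})_i$ is some $s_{l(h)}$, and $J(b)=\int_0^{\|b\|}c_{l(h)}\,dh$. If $a_i>h$, then $s_{l(h),i}=1$, so $c_{l(h)}\ge p_i$. This proves "$\ge$".

Now suppose that the right side of (4) is finite. The sets $\{l:s_{l,i}=1\}$ are nested. So for each $h<\|a\|$ there is an index $l(h)$, depending only on the set $\{i:a_i>h\}$, such that $s_{l(h),i}=1$ on that set and $c_{l(h)}=\max\{p_i:a_i>h\}$. The vector $b=\int_0^{\|a\|}s_{l(h)}\,dh$ is feasible and attains the bound. This proves (4).

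Theorem 1 together with (1) and (4) gives (2), with integer entries when $\xi=1$.

Conversely, for $p\in\{1,2,\dots,\infty\}^d$ let $F_i=\min(Z_1,\dots,Z_{p_i})$, with $F_i=0$ if $p_i=\infty$. If $p_i=\infty$ for some $i$ with $a_i>0$, then both $\lambda_F(a)$ and the integral are infinite. Otherwise, independence and $P(Z_j>z)=1/(1+z)$ give
$$\lambda_F(a)=\sum_{j\ge1}\max\{a_i:p_i\ge j\}=\int_0^\infty\max\{p_i:a_i>h\}\,dh .$$
Lemma 1 and (1) give the minimum over $\mathcal P$. ∎

### B.5 Proof of Theorem 4

By (F2), assume that $\beta=(1,1)$ and that $f$ is homogeneous and Lipschitz. By symmetry it suffices to treat the cone $\Gamma=\{a_1\ge a_2\ge0\}$.

**A scaling estimate.** Let $Q=\prod_bQ_b$ be a closed unit cube of the integer lattice contained in the support of $Z$. Put $\alpha(Q)=\sum_{b:\,0\notin Q_b}\alpha_b$. Uniformly in $Q$ and $r\ge1$,
$$P(Z\in rQ)\asymp r^{-\alpha(Q)}P(Z\in Q).\tag{5}$$
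Indeed, if $0\in Q_b$, then $rQ_b\supset Q_b$ and both sets have probability $\asymp1$. Otherwise $\|z\|\ge1$ on $Q_b$, and Definition 1 with a change of variables gives the factor $r^{-\alpha_b}$.

**Two summands.** We show that
$$I(a')+I(a'')\le K^2I(a),\qquad a=a'+a'',\quad a',a''\in\Gamma.\tag{6}$$
If $a$ lies on the boundary of $\Gamma$, this follows from homogeneity. Otherwise, moving $a'$ and $a''$ slightly toward $a/2$ and using lower semicontinuity, we may assume that both are interior. After relabeling them if necessary, we can write
$$a=(u+h,h),\qquad a'=\theta(u+h_1,h_1),\qquad a''=(1-\theta)(u+h_2,h_2),$$
where $u>0$, $0<\theta<1$, $0<h_1\le h_2$ and $h=\theta h_1+(1-\theta)h_2$.

Fix $0<\delta<h_1$, and put
$$S_t=\{z:\|L(f(z))/t-a\|<\delta\},\qquad R=e^{t(h_2-h_1)},\qquad r=R^{1-\theta}=e^{t(h-h_1)}.$$
Consider the lattice cubes in the support that meet $r^{-1}S_t$. The number $\alpha(Q)$ takes at most $2^B$ values. So for one of these values, the union $W$ of the corresponding cubes satisfies $P(Z\in rW)\ge2^{-B}P(Z\in S_t)$. Summing (5) over these cubes gives
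$$P(Z\in rW)\asymp P(Z\in W)^\theta\,P(Z\in RW)^{1-\theta}.\tag{7}$$

On $r^{-1}S_t$, both coordinates of $f$ grow exponentially in $t$, and $f$ varies by a bounded amount on a unit cube. Hence, for large $t$, the vector $L(f)/t$ is within $2\delta$ of $(u+h_1,h_1)$ on $W$. By homogeneity it is within $2\delta$ of $(u+h_2,h_2)$ on $RW$.

Apply the lower bound of Definition 3 to $P(Z\in S_t)$, and the upper bound to the two factors in (7). Letting $\delta\to0$ and using lower semicontinuity gives
$$KI(a)\ge K^{-1}\big[\theta I(u+h_1,h_1)+(1-\theta)I(u+h_2,h_2)\big],$$
which is (6).

**Many summands.** Let $a=\sum_ja^j$ with nonzero $a^j\in\Gamma$ and $I(a)<\infty$. By (6), each $I(a^j)$ is finite. Maximize $\sum_j\theta_jI(a^j)$ subject to $\theta_j\ge0$ and $\sum_j\theta_ja^j=a$. This linear program has a compact feasible set and two equality constraints, so some optimum has at most two nonzero $\theta_j$. By (6), its value is at most $K^2I(a)$. Since $\theta_j\equiv1$ is feasible, $\kappa_\beta(I)\le K^2$. ∎

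### B.6 Proof of Corollary 1

For every $\beta$, one of the two half-quadrants of $\mathbb R^2_+$ lies in a single cone $\beta\circ\Gamma$. Since $I_\rho$ is symmetric and infinite off $\mathbb R_+^2$, it follows that $\kappa_\beta(I_\rho)\ge\kappa_{(1,1)}(I_\rho)$.

The function $I_\rho$ is convex. On $\{a_1\ge a_2\ge0\}$ the best decomposition therefore uses the extreme rays $(1,0)$ and $(1,1)$. At the point $(1,s^2)$ with $0<s<1$, the resulting ratio is
$$\frac{1+(1-2\rho)s^2}{1+s^2-2\rho s}=1+\frac{2\rho x}{x^2+\omega^2(1+x)},\qquad x=\frac{1-s}{s}.$$
The maximum is attained at $x=\omega$. Since $2\rho=2-\omega^2$, it equals $2(1+\omega)/(\omega(2+\omega))$. Now apply Theorems 2 and 4. ∎

### B.7 Proof of Corollary 2

Order the coordinates so that $\beta_1\le\dots\le\beta_d$. For $0\le j\le m:=\lfloor\log_2d\rfloor$, put
$$S_j=\{1,\dots,2^j\},\qquad M_j=\|\beta\circ\mathbf 1_{S_j}\|_q,\qquad a^j=\beta\circ\mathbf 1_{S_j}/M_j .$$
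These vectors are $\beta$-comonotone, with $\|a^j\|_q=1$. Also $M_{j+1}\ge2^{1/q}M_j$.

If $i$ first appears in $S_j$, the $i$th coordinate of $\sum_{j'}a^{j'}$ is at most $\beta_iM_j^{-1}/(1-2^{-1/q})$. Hence
$$\Big\|\sum_ja^j\Big\|_q\le\frac{(m+1)^{1/q}}{1-2^{-1/q}} .$$
By Theorem 3, $\lambda_X$ is $\beta$-superadditive, so $m+1\le K^2\|\sum_ja^j\|_q$. Since $m+1\ge\log_2d$, the claim follows. ∎

### B.8 Proof of Proposition 1

Cover the compact set $\{I=1\}$ by finitely many small closed boxes $D_r$, each inside one closed orthant and with $I\le\sqrt K$ on $D_r$. Write
$$D_r=\{b:\epsilon_{ri}b_i\in[\ell_{ri},h_{ri}]\text{ for all }i\},\qquad\epsilon_{ri}=\pm1,\quad0\le\ell_{ri}<h_{ri}.$$
Take i.i.d. GPD noise with $\xi=N$, where $N$ is an integer and $1+d/N\le K$. For each $r$, let $T_r$ be the minimum of its own group of $N$ noise variables. Let $W_1,\dots,W_d$ be further noise variables. Define
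$$G_r=\Big(T_r-\max_{r'\ne r}T_{r'}\Big)_+,\qquad X_i=\sum_r\epsilon_{ri}\Big(G_r^{\ell_{ri}}+\min(G_r,W_i)^{h_{ri}}\Big),$$
omitting the first term when $\ell_{ri}=0$. This generator has the required form.

At most one $G_r$ is nonzero, and $X=0$ if none is. Suppose $G_r>0$, and put $u=L(G_r)/t$ and $w_i=L(W_i)/t$. Then $L(X)/t=b+O(1/t)$, where
$$b_i=\epsilon_{ri}\max\big(\ell_{ri}u,\ h_{ri}\min(u,w_i)\big).$$
Since $b\in uD_r$, we have $I(b)\le\sqrt K\,u$. Also $P(L(G_r)\ge tx)\le Ce^{-tx}$ for all $x\ge0$. Together these give the upper bound in Definition 3.

For the lower bound, let $0<I(a)<\infty$, put $u=I(a)$, and choose $r$ with $a/u\in D_r$. Require the $N$ variables of $T_r$ to lie in $[2e^{tu},4e^{tu}]$, and those of every other $T_{r'}$ to lie in $[0,1]$. Require also $W_i\in[x_i,2x_i]$, where $x_i=e^{t|a_i|/h_{ri}}\le e^{tu}$.

On this event $L(X)/t=a+O(1/t)$. Its probability is at least a constant times $e^{-tu(1+d/N)}$, and $u(1+d/N)\le KI(a)$. The case $a=0$ is immediate. ∎
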